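\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\lmm}{\{\!|}
\newcommand{\rmm}{|\!\}}
\newcommand{\cdyn}{\texttt{cdyn}}
\newcommand{\obs}{\operatorname{obs}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}
\title{One Layer per Event:\\ The Amortized Depth of Universal Continuous-Time Dynamic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Layer per Event}
\institute{}
\maketitle

\begin{abstract}
On event streams with $N$ nodes, continuous-time dynamic Graph Neural Networks (CGNNs) with scalar states and $2N-1$ layers approximate, in probability, every measurable function of a node's unfolding-tree history. We show how much of this depth can be saved by feeding the scalar state back into the first layer. Let the start graph have at most $N_0$ nodes. If the readout sees all node states, $N_0$ layers suffice for every $N$. Moreover, any number $L\geq1$ of layers suffices at all but $\lfloor (N_0-1)/L\rfloor$ timestamps, whatever the length and connectivity of the stream. If the readout sees a single node, $N+N_0-1$ layers suffice. On streams whose components never split, $N-1$ layers then suffice at all but $\lceil\log_2N_0\rceil$ timestamps, whereas $N-2$ layers can fail arbitrarily often. We determine the trade-off between depth and exceptional timestamps up to a lower-order term for the first readout and up to an additive constant for the second. The bounds are false without feedback, and the first is false as soon as two events may share a timestamp.

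\keywords{Dynamic Graph Neural Network \and Universal Approximation \and Weisfeiler-Lehman Test \and Network Depth \and Amortized Analysis}
\end{abstract}

\section{Introduction}
A message-passing Graph Neural Network (GNN) sees a node only through its unfolding tree, or equivalently through its color in the 1-Weisfeiler-Lehman (1-WL) test \cite{xu}. Subject to this restriction, GNNs approximate all measurable targets in probability, both on static graphs \cite{scarselli,dinverno} and on sequences of snapshots \cite{dynamic}. Beddar-Wiesing and Moallemy-Oureh \cite[Thm.~3]{events} carried this over to graphs that change by one event at a time. For streams on $N$ nodes, their continuous-time dynamic GNN (CGNN) runs $2N-1$ layers after every event and stores the outcome in one real number per node.

For a static graph and a node-wise readout, $2N-16\sqrt N$ layers are not enough, as shown by Krebs and Verbitsky \cite{krebs}. A substantial saving therefore has to come from the events. A natural way to exploit them is to let message passing start from the stored node states, as temporal graph networks do \cite{rossi}. Souza et al.\ \cite{souza} proved that such memory increases the distinguishing power of shallow networks, and Gao and Ribeiro \cite{gao} compared ways of interleaving GNNs with recurrent units. These works do not determine the depth needed for universal approximation. Closest in method is the work of Di Luna and Viglietta \cite{diluna}, who count the nodes of a connected anonymous dynamic network by using that its classes of indistinguishable nodes can split at most $N-1$ times.

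In this paper, we add state feedback to the CGNN of \cite{events}, keep its targets and its dimensions $r=s=1$, and determine how deep it has to be. The answer depends on the size $N_0$ of the start graph and on the readout. A \emph{global} readout receives all node states, as in \cite[Def.~3]{events}; a \emph{local} one receives only the state of the queried node. The table lists the number of timestamps per stream at which the approximation may fail. None of the upper bounds depends on the number of events.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Readout}&\textbf{Layers}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline
global&$N_0$&$0$&\\
global&$L\geq1$&$\lfloor(N_0-1)/L\rfloor$&$\lfloor(N_0-O(N_0^{3/4}))/L\rfloor$\\\hline
local&$N+N_0-1$&$0$&\\
local$^*$&$N-1+k$, $0\leq k<N_0$&$\lfloor\log_2\frac{N_0}{k+1}\rfloor+1$&$\lfloor\log_2\frac{N_0}{k+1}\rfloor-9$\\
local&$\leq N-2$&&unbounded\\\hline
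\end{tabular}
\end{center}

\noindent The starred row assumes that components never split. For targets that depend on a bounded number of recent timestamps, it holds on all streams up to a constant factor. The other rows need no assumption. In particular, with a global readout, one layer replaces $2N-1$ at all but a vanishing fraction of the timestamps of a long stream.

Sec.~\ref{sec:found} fixes the model. Sec.~\ref{sec:prelim} contains the two combinatorial ingredients. Single events can be undone on a stable coloring, and a node can be left uninformed only when a certain potential is halved. Sec.~\ref{sec:apx} derives the approximation theorem, Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:concl} discusses limitations.

\medskip
\noindent\textbf{Notation}
\begin{center}\small
\begin{tabular}{|l|l||l|l|}\hline
$[n]$, $[n]_0$&$\{1,\dots,n\}$, $\{0,\dots,n\}$&$\lmm\cdot\rmm$&multiset\\
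$\perp$&attribute of an absent node&$g[X]$&induced subgraph\\
$\|\cdot\|$&a fixed norm on $\mathbb R^m$&$g\oplus g'$&disjoint union\\\hline
\end{tabular}
\end{center}

\section{Foundations}\label{sec:found}
Throughout, we fix integers $N\geq2$ and $1\leq N_0\leq N$, the node set $\set V=[N]$, and timestamps $t_0<\dots<t_T$. Graphs are simple and undirected, with node and edge attributes in $\mathbb R^d$.

\begin{definition}[Continuous-Time Dynamic Graph]
A \textbf{continuous-time dynamic graph (CDG)} $G$ consists of a start graph $g_0$ on a set $\set V_0\subseteq\set V$ with $|\set V_0|\leq N_0$ and one event at each of $t_1,\dots,t_T$. An event adds an isolated node, deletes a node together with its edges, adds or deletes one edge, or assigns an attribute to one node or edge.

The \textbf{current graph} $g_i$ results from the first $i$ events. It has node attributes $\alpha_i$, edge attributes $\omega_i$ and neighborhoods $\set N_i(v)$. Absent nodes are kept as isolated nodes with attribute $\perp$, so every $g_i$ has node set $\set V$. We call $G$ \textbf{non-splitting} if, for all $i\in[T]$, nodes in the same component of $g_{i-1}$ are in the same component of $g_i$.
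\end{definition}

For example, streams without deletions are non-splitting. The \emph{shape} of a CDG is what remains when its attribute values are forgotten. Each shape has finitely many attribute slots, so the domain $\set G$ of all CDGs is a finite disjoint union of Euclidean spaces. Measurability refers to its Borel sets. Objects belonging to a second CDG $G'$ carry a prime.

\begin{definition}[Unfolding Trees and Targets]
The \textbf{unfolding tree} $\bm T_v(t_i)$ is given by its truncations $\bm T_v^{(0)}(t_i)=\alpha_i(v)$ and
\[
\bm T_v^{(\ell)}(t_i)=\bigl(\alpha_i(v),\lmm(\bm T_u^{(\ell-1)}(t_i),\omega_i(uv)):u\in\set N_i(v)\rmm\bigr).
\]
The class $\set F$ consists of the measurable maps $\cdyn(t_i,G,v)\in\mathbb R^m$ that are functions of the \textbf{tree history} $(\bm T_v(t_j))_{j\leq i}$. Such a target has \textbf{memory} $\mu$ if it depends only on $i$ and the trees with $i-\mu\leq j\leq i$.
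\end{definition}

This is the form in which \cite[Prop.~1]{events} characterizes the dynamic systems that preserve unfolding tree equivalence.

\begin{definition}[CGNN with Feedback]\label{def:cgnn}
A \textbf{CGNN with feedback} and $L\geq1$ layers starts from $\bm q_v(t_{-1})=0$ and computes, for $i\in[T]_0$, $\ell\in[L]$ and all $v\in\set V$,
\begin{align*}
\bm h_v^{(0)}&=\texttt{INIT}\bigl(\bm q_v(t_{i-1}),\alpha_i(v)\bigr),\\
\bm h_v^{(\ell)}&=\texttt{COMB}^{(\ell)}\Bigl(\bm h_v^{(\ell-1)},\texttt{AGGR}^{(\ell)}\lmm(\bm h_u^{(\ell-1)},\omega_i(uv)):u\in\set N_i(v)\rmm\Bigr),\\
\bm q_v(t_i)&=f\bigl(\bm q_v(t_{i-1}),\bm h_v^{(L)}\bigr),
\end{align*}
with $\bm h_v^{(\ell)}\in\mathbb R^r$ and $\bm q_v(t_i)\in\mathbb R^s$. Its output $\varphi(t_i,G,v)$ is a function of $\bm q_v(t_i)$ (\textbf{local readout}), or of $v$ and $\bm Q(t_i)=(\bm q_u(t_i))_{u\in\set V}$ (\textbf{global readout}).

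It is a \textbf{scalar ReLU CGNN} if $r=s=1$, $f(q,h)=h$, aggregation is the sum of scalar messages $\texttt{MSG}(\bm h_u,\omega_i(uv))$, the output is
\[
\texttt{READOUT}\bigl(\bm q_v(t_i)\bigr)\quad\text{or}\quad
\texttt{READOUT}\Bigl(\bm q_v(t_i),\sum_{u\in\set V}\texttt{POOL}(\bm q_u(t_i))\Bigr),
\]
and \texttt{INIT}, \texttt{MSG}, \texttt{COMB}, \texttt{POOL}, \texttt{READOUT} are feedforward ReLU networks shared by all layers and timestamps. An extra input coordinate encodes $\perp$.
\end{definition}

If \texttt{INIT} ignores its first argument, the model is \emph{without feedback}. This is the architecture of \cite{events}, with the convention that absent nodes keep a state.

\section{Preliminaries}\label{sec:prelim}
The counterpart of Def.~\ref{def:cgnn} is a 1-WL test that is never restarted. For a coloring $\chi$, write $\set M_i(v,\chi)=\lmm(\chi(u),\omega_i(uv)):u\in\set N_i(v)\rmm$.

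\begin{definition}[Running 1-WL Test]
Let $c_v(-1)=*$ for all $v$. At timestamp $t_i$, put
\[
c_v^{(0)}(i)=\bigl(c_v(i-1),\alpha_i(v)\bigr),\qquad
c_v^{(\ell)}(i)=\bigl(c_v^{(\ell-1)}(i),\set M_i(v,c^{(\ell-1)}(i))\bigr),
\]
and $c_v(i)=c_v^{(L)}(i)$. The step from $\ell-1$ to $\ell$ is a \textbf{round}.
\end{definition}

Colors are formal nested expressions and can be compared across CDGs. The color $c_v(i)$ determines $i$ and all earlier colors of $v$. For each $j\leq i$ it therefore determines $\alpha_j(v)$ and the multiset $\Omega_j(v)$ of attributes of the edges at $v$ in $g_j$. By induction, the state $\bm q_v(t_i)$ of any $L$-layer CGNN is a function of $c_v(i)$.

A coloring $\chi$ of a graph is \emph{stable} if $\chi(v)$ determines the attribute of $v$ and the multiset $\set M(v,\chi)$. We use two standard facts, cf.\ \cite{norris,krebs}, both immediate by induction. Nodes with the same stable color have the same unfolding tree. If a round splits no color class, then the colorings before and after it are stable, and no further round on that graph splits a class.

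Let $\Phi_i$ be $|\set V_0|$ minus the number of colors of $c(i)$ on $\set V_0$, and let $\Phi_{-1}$ be $|\set V_0|$ minus the number of distinct start attributes on $\set V_0$. This potential adapts the counting argument of \cite{diluna} to event streams.

\begin{lemma}[Refinement Budget]\label{lem:budget}
We have $N_0-1\geq\Phi_{-1}\geq\Phi_0\geq\dots\geq\Phi_T\geq0$. The $L$ rounds at $t_i$ increase the number of colors on $\set V$ by at most $\Phi_{i-1}-\Phi_i$. If $\Phi_{i-1}=0$, then $c^{(0)}(i)$ is injective on each component of $g_i$.
\end{lemma}
\begin{proof}
Classes never merge, which gives the inequalities. The color $c_v^{(0)}(i)$ records whether and when $v$ first appeared, and each event adds at most one node. So a class of $c^{(0)}(i)$ is contained in $\set V_0$, or is a singleton, or consists of the nodes that have not yet appeared. The latter are isolated. Thus only classes within $\set V_0$ can split in a round, and only such classes can contain two nodes of one component. Both remaining claims follow.\qed
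\end{proof}

A shallow network may not finish refining $g_j$ before this graph is altered. The next lemma shows that nothing is lost: a stable coloring of a later graph is also stable on all earlier ones.

\begin{lemma}[Undoing Events]\label{lem:undo}
Let $G,G'\in\set G$ and $X,X'\subseteq\set V$. Assume that no edge of $g_0,\dots,g_i$ leaves $X$ and no edge of $g'_0,\dots,g'_i$ leaves $X'$. Let $\chi$ equal $c(i)$ on $X$ and $c'(i)$ on $X'$. Suppose that $\chi$ is stable on $g_i[X]\oplus g'_i[X']$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $X$ and $X'$ carry the same multiset of colors;
\item[(b)] they carry the same set of colors, and neither CDG deletes a non-isolated node.
\end{enumerate}
Then $\chi$ is stable on $g_j[X]\oplus g'_j[X']$ for all $j\leq i$. In particular, nodes of equal color have equal tree histories up to $t_i$.
\end{lemma}
\begin{proof}
We argue downwards from $j$ to $j-1$. Let $S$ be the common set of colors. Call a node $u$ \emph{hit} if $\Omega_{j-1}(u)\neq\Omega_j(u)$, and \emph{removed} if $\alpha_{j-1}(u)\neq{\perp}=\alpha_j(u)$. Both are properties of the color $\chi(u)$, which also determines $\alpha_{j-1}(u)$ and, by induction, $\set M_j(u,\chi)$. It suffices to recover $\set M_{j-1}(u,\chi)$ from $\chi(u)$ by a rule that is the same in both CDGs. We state it for $u\in X$. Note that event $j$ changes at most one edge at $u$ unless it removes $u$.

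If $u$ is not hit, no edge at $u$ has changed, so $\set M_{j-1}(u,\chi)=\set M_j(u,\chi)$.

If $u$ is hit but not removed, exactly one edge $uw$ has changed, and $w\in X$. Comparing $\Omega_{j-1}(u)$ with $\Omega_j(u)$ shows whether this edge was added, deleted or relabeled, and gives its old and new attributes. It remains to find $\chi(w)$. If $S$ contains the color of a removed node, event $j$ is a node deletion, and $\chi(w)$ is this unique color. Otherwise event $j$ concerns a single edge, so $u$ and $w$ are the only hit nodes of $G$. Then $\chi(w)$ is the hit color in $S$ other than $\chi(u)$ if there is one, and equals $\chi(u)$ if not.

If $u$ is hit and removed, we are in case (a). The former neighbors of $u$ are the hit nodes that are not removed, and they lie in $X$. Each of them contributes to $\set M_{j-1}(u,\chi)$ its color and the edge attribute it has lost. This is determined by the common multiset of colors.\qed
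\end{proof}

We can now identify the timestamps at which a global readout has enough information. Let $B_{\mathrm{gl}}(G)$ be the set of $i$ for which the last round at $t_i$ splits a class.

\begin{proposition}[Global Reconstruction]\label{prop:global}
We have $|B_{\mathrm{gl}}(G)|\leq\lfloor(N_0-1)/L\rfloor$. If $i\notin B_{\mathrm{gl}}(G)$, $c_v(i)=c'_{v'}(i)$ and $\lmm c_u(i):u\in\set V\rmm=\lmm c'_u(i):u\in\set V\rmm$, then $v$ and $v'$ have equal tree histories up to $t_i$.
\end{proposition}
\begin{proof}
If the last round at $t_i$ splits a class, all $L$ rounds do. Hence $\Phi_{i-1}-\Phi_i\geq L$, and Lem.~\ref{lem:budget} gives the bound.

For $i\notin B_{\mathrm{gl}}(G)$, the projection $c_u^{(L)}(i)\mapsto c_u^{(L-1)}(i)$ is injective on the common set of colors. The color $c_u(i)$ contains $\set M_i(u,c^{(L-1)}(i))$, and inverting the projection turns this into $\set M_i(u,c(i))$. The same rule works in $G'$. So the coloring is stable on $g_i\oplus g'_i$, and Lem.~\ref{lem:undo}(a) applies with $X=X'=\set V$.\qed
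\end{proof}

For a local readout, the result of the refinement must also travel back to the queried node. Let $L=N-1+k$ with an integer $k\geq0$, and define
\begin{gather*}
B_{\mathrm{loc}}(G)=\{i\in[T]_0:\ \Phi_{i-1}>0\text{ and }\Phi_{i-1}\geq2\Phi_i+k\},\\
b_0=\lceil\log_2N_0\rceil,\qquad b_k=\Bigl\lfloor\log_2\Bigl(1+\frac{N_0-1}{k}\Bigr)\Bigr\rfloor\quad(k\geq1).
\end{gather*}
Then $b_k=0$ if $k\geq N_0$ or $N_0=1$. For $1\leq k<N_0$ we have $1+\frac{N_0-1}k\leq\frac{2N_0}{k+1}$, so $b_k\leq\lfloor\log_2\frac{N_0}{k+1}\rfloor+1$ for all $0\leq k<N_0$.

\begin{proposition}[Local Reconstruction]\label{prop:local}
We have $|B_{\mathrm{loc}}(G)|\leq b_k$. If $i\notin B_{\mathrm{loc}}(G)\cup B_{\mathrm{loc}}(G')$ and $c_v(i)=c'_{v'}(i)$, then $\bm T_v(t_i)=\bm T'_{v'}(t_i)$. If in addition $G$ and $G'$ are non-splitting, $v$ and $v'$ have equal tree histories up to $t_i$.
\end{proposition}
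\begin{proof}
Each $i\in B_{\mathrm{loc}}(G)$ satisfies $\Phi_i+k\leq(\Phi_{i-1}+k)/2$. Let $\beta=|B_{\mathrm{loc}}(G)|$. For $k\geq1$ we get $2^\beta k\leq N_0-1+k$. For $k=0$ and $\beta\geq1$, the potential is still at least $1$ before its last halving, so $2^{\beta-1}\leq N_0-1$. In both cases $\beta\leq b_k$.

Let $C$ and $C'$ be the components of $v$ in $g_i$ and of $v'$ in $g'_i$. We claim that the coloring after $L$ rounds is stable on $g_i[C]\oplus g'_i[C']$. Let $p$ and $n$ be the numbers of colors of $c^{(0)}(i)$ and $c(i)$ on $C$, and define $p',n'$ likewise. There are at most $N-\Phi_i$ colors on $\set V$, so $n\leq N-\Phi_i$. Every class splits into at least as many parts on $\set V$ as on $C$, so $n-p\leq\Phi_{i-1}-\Phi_i$ by Lem.~\ref{lem:budget}. Adding these inequalities gives
\begin{equation}\label{eq:key}
2n-p\leq N+\Phi_{i-1}-2\Phi_i .
\end{equation}
As $i\notin B_{\mathrm{loc}}(G)$, either the right-hand side is at most $L$, or $\Phi_{i-1}=0$ and thus $p=n=|C|$. Consequently $2n-p\leq L$, unless $L=N-1$ and $p=|C|=N$. The same holds for $G'$.

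\emph{Case 1: $2n-p\leq L$ and $2n'-p'\leq L$.} Since $L\geq N-1$, the coloring is already stable on each of $C$ and $C'$ separately. If we continue to run rounds on their union, the number of colors therefore never exceeds $n+n'$. It starts from at least $\max\{p,p'\}$, so at most
\[
n+n'-\tfrac12(p+p')\leq L
\]
rounds split a class. These rounds come first. Hence round $L+1$ splits nothing, which is the claim.

\emph{Case 2: $L=N-1$ and, without loss of generality, $p=|C|=N$.} By induction on $e\leq L$, the color $c_v(i)$ determines the set $\{c_u^{(L-e)}(i):\dist(u,v)\leq e\}$. Taking $e=N-1$ shows that $C'$ carries the same $N$ distinct initial colors as $C$. In a connected graph on $N$ nodes, at most one node has distance $N-1$ from a given node. So the set for $e=N-2$ lists every edge, with its attribute and the initial colors of its ends. The bijection preserving initial colors is thus an isomorphism from $g_i$ to $g'_i$. The color classes of the union are the pairs it matches, and the claim follows.

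The claim gives $\bm T_v(t_i)=\bm T'_{v'}(t_i)$. Following paths from $v$ and $v'$, it also shows that $C$ and $C'$ carry the same set of colors. In non-splitting CDGs, no earlier edge leaves a current component and no non-isolated node is deleted. So Lem.~\ref{lem:undo}(b) gives the last assertion.\qed
\end{proof}

The sets $B_{\mathrm{gl}}(G)$ and $B_{\mathrm{loc}}(G)$ depend only on the shape of $G$ and on which of its attribute slots hold equal values. They are therefore measurable functions of $G$.

\section{Universal Approximation Ability of CGNNs with Feedback}\label{sec:apx}
It remains to replace colors, which contain real attributes, by scalar states. The reduction to finitely many inputs is in the spirit of \cite{scarselli,dynamic}, and the coding of multisets by sums follows \cite{xu}. Define the \emph{observation} $\obs(i,G,v)$ as $c_v(i)$ for a local readout, and as $(c_v(i),\lmm c_u(i):u\in\set V\rmm)$ for a global one.

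\begin{lemma}[Realization by Neural Networks]\label{lem:real}
Let $P$ be a probability measure on a measurable set $\set G'\subseteq\set G$. Let $\cdyn$ and $G\mapsto E(G)\subseteq[T]_0$ be measurable. Assume that for all $G,G'\in\set G'$, all $v,v'\in\set V$ and all $i\notin E(G)\cup E(G')$,
\[
\obs(i,G,v)=\obs(i,G',v')\ \Longrightarrow\ \cdyn(t_i,G,v)=\cdyn(t_i,G',v').
\]
Then for all $\varepsilon,\lambda>0$ some scalar ReLU CGNN with $L$ layers satisfies
\begin{equation}\label{eq:apx}
P\bigl(\|\cdyn(t_i,G,v)-\varphi(t_i,G,v)\|\leq\varepsilon\ \ \forall v\in\set V,\ \forall i\notin E(G)\bigr)\geq1-\lambda .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Rounding.} By Lusin's theorem there is a compact $\set K\subseteq\set G'$ with $P(\set K)\geq1-\lambda/2$ on which $E$ is locally constant and all maps $\cdyn(t_i,\cdot,v)$ are continuous. Let $\rho_n$ round every coordinate of every attribute down to a multiple of $1/n$, leaving $\perp$ fixed. We claim that there is an $n$ such that, for $G,G'\in\set K$ and $i\notin E(G)\cup E(G')$,
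\begin{equation}\label{eq:round}
\begin{split}
&\obs(i,\rho_nG,v)=\obs(i,\rho_nG',v')\\
&\qquad\Longrightarrow\ \|\cdyn(t_i,G,v)-\cdyn(t_i,G',v')\|\leq\varepsilon .
\end{split}
\end{equation}
Otherwise there is a counterexample $G_n,G'_n$ for each $n$. Pass to a subsequence along which $i,v,v'$ and both shapes are constant, $G_n\to G$ and $G'_n\to G'$ in $\set K$, and the pattern of equalities among all attribute slots of the pair $(\rho_nG_n,\rho_nG'_n)$ is constant. Then $i\notin E(G)\cup E(G')$. The rounded attributes converge to those of $(G,G')$, so slots with equal rounded values have equal limits. For any fixed $n$ in the subsequence, a single map $\psi:\mathbb R^d\to\mathbb R^d$ therefore turns $\rho_nG_n$ into $G$ and $\rho_nG'_n$ into $G'$. Applying $\psi$ to all attributes inside the observations gives $\obs(i,G,v)=\obs(i,G',v')$. So the two limiting target values are equal, while by continuity they differ by at least $\varepsilon$. This contradiction proves the claim.

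Fix such an $n$ and write $\rho=\rho_n$. By Lusin's theorem again, $G\mapsto\rho G$ is locally constant on a compact $\set K'\subseteq\set K$ with $P(\set K')\geq1-\lambda$. Thus $\set K'$ is a finite union of compact sets on each of which $\rho G$ is constant. Projecting them to the attribute slots, we see that the set $A$ of attribute values occurring in $\set K'$ is a finite union of compact sets on each of which $\rho$ is constant.

\emph{Tables.} Call a function a \emph{table} if its domain is a finite union of compact subsets of a Euclidean space, on each of which it is constant. Every table is computed exactly by a ReLU network. Indeed, its finitely many level sets $Y_j$ are compact and have mutual $\infty$-distances at least $3\eta$ for some $\eta>0$. Take finite $\eta$-nets $Z_j\subseteq Y_j$. On the domain,
\[
y\mapsto\min\Bigl\{1,\max\bigl\{0,\,2-\eta^{-1}\min_{z\in Z_j}\|y-z\|_\infty\bigr\}\Bigr\}
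\]
is the indicator of $Y_j$. This map is a ReLU network, and the table is a linear combination of these indicators.

\emph{The network.} Assign distinct nonnegative integers $\code z$ to the countably many nested expressions $z$ over the rounded attributes, with $\code*=0$. Let $c$ range over $*$ and the finitely many colors occurring in the CDGs $\rho G$ with $G\in\set K'$. Let $a\in A\cup\{\perp\}$, and let $\set M$ range over the neighborhood multisets occurring in these CDGs. Define
\begin{gather*}
\texttt{INIT}(\code c,a)=\code{(c,\rho a)},\qquad
\texttt{MSG}(\code c,a)=(N+1)^{\code{(c,\rho a)}},\\
\texttt{COMB}\Bigl(\code c,\sum_{z\in\set M}(N+1)^{\code z}\Bigr)=\code{(c,\set M)},\qquad
\texttt{POOL}(\code c)=(N+1)^{\code c}.
\end{gather*}
A sum of at most $N$ powers of $N+1$ determines the multiset of exponents, so these are well-defined tables. By induction, on input $G\in\set K'$ the state $\bm q_v(t_i)$ is the code of the color $c_v(i)$ in $\rho G$. The input of \texttt{READOUT} thus takes finitely many values and determines $\obs(i,\rho G,v)$, including $i$. For each value that arises from a triple $(i,G,v)$ with $G\in\set K'$ and $i\notin E(G)$, let \texttt{READOUT} return the target value of one such triple. This is again a table, and \eqref{eq:round} yields \eqref{eq:apx}.\qed
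\end{proof}

Combining the lemma with the reconstruction results gives the main theorem.

\begin{theorem}[Universal Approximation with Amortized Depth]\label{thm:main}
Let $\cdyn\in\set F$, let $P$ be any probability measure on $\set G$, and let $\varepsilon,\lambda>0$. In each of the following cases, a scalar ReLU CGNN with feedback and $L$ layers satisfies \eqref{eq:apx}, with exceptional sets $E(G)$ of the stated size.
\begin{enumerate}
\item[(a)] Global readout, any $L\geq1$: $|E(G)|\leq\lfloor(N_0-1)/L\rfloor$. In particular, $E(G)=\emptyset$ for $L=N_0$.
\item[(b)] Local readout, $L=N+N_0-1$: $E(G)=\emptyset$. If $N_0=1$, this already holds for $L=N-1$.
\item[(c)] Local readout, $L=N-1+k$ with $k\geq0$: $|E(G)|\leq b_k$ if $P$-almost every CDG is non-splitting, and $|E(G)|\leq(\mu+1)b_k$ for arbitrary $P$ if $\cdyn$ has memory $\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We verify the hypothesis of Lem.~\ref{lem:real}. For (a), take $\set G'=\set G$ and $E=B_{\mathrm{gl}}$, and use Prop.~\ref{prop:global}. For the first part of (c), let $\set G'$ be the set of non-splitting CDGs, which is a union of shapes. Take $E=B_{\mathrm{loc}}$ and use Prop.~\ref{prop:local}.

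For the second part of (c), take $\set G'=\set G$, and let $E(G)$ consist of those $i$ for which $\{i-\mu,\dots,i\}$ meets $B_{\mathrm{loc}}(G)$. If $i\notin E(G)\cup E(G')$ and $c_v(i)=c'_{v'}(i)$, then $c_v(j)=c'_{v'}(j)$ for all $j\leq i$. Prop.~\ref{prop:local} gives equal trees for $i-\mu\leq j\leq i$, and hence equal target values.

Finally, every target has memory $T$, and $b_k=0$ in both cases of (b).\qed
\end{proof}

In \cite{events}, the probability measure lives on triples $(t_i,G,v)$. Applying Thm.~\ref{thm:main} to its marginal on $\set G$ gives the conclusion of \cite[Thm.~3]{events} with $N_0$ or $N+N_0-1$ layers, according to the readout. At a typical timestamp of a long stream, the start graph ceases to matter.

\begin{corollary}[Long Streams]
Let $\cdyn\in\set F$ and $\varepsilon,\lambda>0$. Let $P$ be a distribution of triples $(t_i,G,v)$ in which $i$ is uniform on $[T]_0$ and independent of $G$. Then
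\[
P\bigl(\|\cdyn(t_i,G,v)-\varphi(t_i,G,v)\|\leq\varepsilon\bigr)\geq1-\lambda
\]
is achieved with a global readout and \textbf{one layer} if $T+1>(N_0-1)/\lambda$. On non-splitting CDGs, it is achieved with a local readout and $N-1$ layers if $T+1>\lceil\log_2N_0\rceil/\lambda$.
\end{corollary}
\begin{proof}
If $|E(G)|\leq b$, then $P(i\in E(G))\leq b/(T+1)$. Apply Thm.~\ref{thm:main} with $\lambda-b/(T+1)$ in place of $\lambda$.\qed
\end{proof}

\begin{remark}
The proofs use $N_0$ only through $\Phi_{-1}\leq N_0-1$. A CDG whose start nodes have pairwise distinct attributes therefore has no exceptional timestamps, however large its start graph is.
\end{remark}

In the common situation where every edge arrives as an event, one layer is enough even for the unmodified architecture of \cite{events}.

\begin{proposition}[Edgeless Start Graphs]
Suppose that, in the setting of Thm.~\ref{thm:main}, $P$-almost every start graph is edgeless. Then \eqref{eq:apx} holds with $E(G)=\emptyset$ for a CGNN without feedback that has one layer, $r=s=1$, a polynomial $f$ and a global readout.
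\end{proposition}
\begin{proof}
Call $(\alpha_j(v),\Omega_j(v))_{j\leq i}$ the \emph{record} of $v$. Let $G,G'$ have edgeless start graphs and equal multisets of records, and let $v,v'$ have equal records. Choose a record-preserving bijection $\pi$ with $\pi(v)=v'$. It is an isomorphism from $g_0$ to $g'_0$. At each event $j\leq i$, it matches the hit and the removed nodes, as defined in the proof of Lem.~\ref{lem:undo}. If a node is removed, exactly its edges vanish. Otherwise either no edge changes, or exactly two nodes are hit and their records specify the change of the edge between them. By induction, $\pi$ is an isomorphism from $g_j$ to $g'_j$ for all $j\leq i$. So $v$ and $v'$ have equal tree histories.

The proof of Lem.~\ref{lem:real} now applies with records in place of colors. One layer computes the code of the rounded pair $(\alpha_i(v),\Omega_i(v))$, and $f$ appends it to the coded record. This prescribes $f$ at finitely many points, so $f$ can be a polynomial.\qed
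\end{proof}

\section{Optimality of the Depth Bounds}\label{sec:lower}
In this section, CGNNs may have any dimensions and arbitrary, even time-dependent, components. We say that \emph{$b$ errors can be forced} on a class of CGNNs if there are a number $T$, a real-valued target in $\set F$ and a finite family $\set H\subseteq\set G$ with the following property: every model in the class is off by at least $1/2$ at $b$ or more timestamps of some member of $\set H$. Taking $P$ uniform on $\set H$, $\varepsilon<1/2$ and $\lambda<1/|\set H|$ then rules out \eqref{eq:apx} with all $|E(G)|<b$.

Our building block is a variant of the chain construction of Krebs and Verbitsky \cite{krebs}. Its versions are indistinguishable until something is attached to them. Attributes are zero unless stated otherwise.

\begin{definition}[Ring Chains]
Let $a\geq8$, $2\leq R\leq a$ and $\sigma\in[R-1]_0$ be integers. A \textbf{ring} is a cycle of length divisible by three, in which every third node is a \textbf{port}. A \textbf{link} is a path with $a-6$ new inner nodes between two ports. The graph $K_a^\sigma$ is built as follows.
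\begin{itemize}
\item The \textbf{head} $H$ has nodes $w_0,\dots,w_{6R-4}$ and ports $w_{3j}$. In the order of the indices, its first $6\sigma+3$ nodes form one ring, and the others, if any, form a second ring. A link joins $w_{6j-3}$ and $w_{6j}$ for each $j\in[R-1]$.
\item A ring of length three is followed by $a-R$ rings of length six. Links join consecutive rings, and a further link joins the last ring to $w_0$, so that every port lies on exactly one link.
\end{itemize}
Let $x$ be a non-port node of the first ring of this chain.
\end{definition}

There are $2a$ ports and $a$ links, so $K_a^\sigma$ has $6a+a(a-6)=a^2$ nodes. The versions have the same nodes and the same number of edges, and they differ only in edges within $H$. The distance from $x$ to $H$ is
\[
D=(a-R+1)(a-2)-2\geq a^2-(R+1)a,
\]
with $D=a^2-3a$ for $R=2$. The \emph{type} of a node is ``port'', ``other ring node'', or, for an inner node of a link, its distance to the nearer end. The type of a node determines the multiset of types of its neighbors, independently of $\sigma$. Hence, as long as $K_a^\sigma$ is untouched, its colors in any given round depend only on types.

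Let $\tau(t_i,G,v)$ be the largest distance from a node of degree three to the nearest node of degree one, within the component of $v$ in $g_i$. Put $\tau=0$ if one of these degrees does not occur there. The subtrees of $\bm T_v(t_i)$ are the unfolding trees of the nodes of this component. Each of them shows the degree of its root and the distance to the nearest node of degree one. So $\tau\in\set F$, and $\tau$ has memory $0$.

\begin{lemma}[Delay in Ring Chains]\label{lem:chain}
Take a path with $n\geq1$ nodes that begins at $v$, and join its last node to the node $x$ of $K_a^\sigma$. Then $\tau=n+D+3\sigma$ at $v$. Start rounds from a coloring that is independent of $\sigma$ and constant on each type. Then all colors are independent of $\sigma$ for $D$ rounds, and the color of $v$ is independent of $\sigma$ for $n+2D$ rounds.
\end{lemma}
\begin{proof}
The only node of degree one is $v$, and the nodes of degree three are $x$ and the ports. Links have length at least three and thus give no shortcuts in the head. So the farthest port in the component of $v$ lies at distance $3\sigma$ beyond $w_0$. This gives $\tau$.

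By induction on $\ell$, a node of $K_a^\sigma$ at distance at least $\ell$ from $x$ has, after $\ell$ rounds, a color depending only on $\ell$ and its type. So the colors on $H$ are independent of $\sigma$ for $D$ rounds. A node outside $H$ has the same neighbors in all versions. A second induction on $\ell$ therefore shows that the color of any node $u$ is independent of $\sigma$ for $\ell\leq D+\dist(u,H)$. Finally, $\dist(v,H)=n+D$.\qed
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
The following numbers of errors can be forced on CGNNs with feedback and $L$ layers, using non-splitting CDGs and targets of memory $0$.
\begin{enumerate}
\item[(a)] Global readout: $\lfloor(N_0-O(N_0^{3/4}))/L\rfloor$, with an absolute implied constant.
\item[(b)] Local readout, $L=N-1+k$ with $k\geq0$: $\lfloor\log_2\frac{N_0}{k+1}\rfloor-9$, and at least one if $k\leq N_0-14\sqrt{N_0}$.
\item[(c)] Local readout, $L\leq N-2$: arbitrarily many, even with an empty start graph.
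\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $N_0\geq66$. Put $a=\lfloor\sqrt{N_0-2}\rfloor$ and $R=\lceil\sqrt a\rceil$. The start graph consists of $K_a^\sigma$, a node $v$ joined to $x$, and one isolated node. All events change the attribute of the isolated node. On the other nodes, passing to a new timestamp merely renames the colors. By Lem.~\ref{lem:chain}, $\bm Q(t_i)$ is independent of $\sigma$ at the first $\lfloor D/L\rfloor$ timestamps. At each of them, the output at $v$ is within $1/2$ of $\tau$ for at most one $\sigma$. By averaging, some $\sigma$ causes at least
\[
\bigl\lceil(1-1/R)\lfloor D/L\rfloor\bigr\rceil\geq\bigl\lfloor(1-1/R)D/L\bigr\rfloor
\]
errors, and $(1-1/R)D=N_0-O(N_0^{3/4})$.

(b) We attach ring chains of decreasing size to a growing path. Let $R=2$, and define $S_0=0$ and
\[
y_j=\sqrt{S_j+k+1},\qquad a_j=\lfloor y_{j-1}\rfloor+7,\qquad S_j=S_{j-1}+a_j^2 .
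\]
We show that $J$ errors can be forced whenever $S_J<N_0$. For $(\sigma_1,\dots,\sigma_J)\in\{0,1\}^J$, the start graph is the disjoint union of the chains $K_{a_j}^{\sigma_j}$. The first events add the other $N-S_J\geq1$ nodes and connect them into a path beginning at $v$. Then, for $j=J,\dots,1$, we do the following.
\begin{enumerate}
\item Join the last node of the path to the node $x$ of chain $j$. Call this event \emph{contact}~$j$.
\item Add the missing edges of some path that starts at $x$ and visits all nodes of chain $j$. Afterwards, delete the other edges of this chain one by one.
\end{enumerate}
No event splits a component. Attribute changes at the end bring all these CDGs to a common length.

At contact $j$, the path has $n=N-S_j$ nodes. Since $a_j-6>y_{j-1}$,
\[
n+2D=N-S_{j-1}+a_j(a_j-6)\geq N-S_{j-1}+y_{j-1}^2>L .
\]
The events up to contact $j$, and the colors on the path just before it, depend only on $\sigma_J,\dots,\sigma_{j+1}$. Chain $j$ has been untouched until then, and the chains of smaller index lie in other components. By Lem.~\ref{lem:chain}, the output at $v$ at contact $j$ also depends only on $\sigma_J,\dots,\sigma_{j+1}$. The two choices of $\sigma_j$ give values of $\tau$ that differ by $3$. Choosing $\sigma_J,\dots,\sigma_1$ in turn, we make the model err at all $J$ contacts.

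It remains to estimate $S_J$. From $y_j^2\leq y_{j-1}^2+(y_{j-1}+7)^2$ we get $y_j\leq\sqrt2\,y_{j-1}+7$, and hence $y_j+17\leq\sqrt2\,(y_{j-1}+17)$. Therefore
\[
S_J<y_J^2\leq2^J\bigl(\sqrt{k+1}+17\bigr)^2\leq324\cdot2^J(k+1),
\]
which is less than $N_0$ for $J\leq\log_2\frac{N_0}{k+1}-9$. If $0\leq k\leq N_0-14\sqrt{N_0}$, then $a_1\leq\sqrt{k+1}+7<\sqrt{N_0}$, so $J=1$ is admissible.

(c) Build a path on $N$ nodes from $v$ to $z$. Let the $j$-th further event set the first attribute coordinate of $z$ to $2j+\sigma_j$, with $\sigma_j\in\{0,1\}$. The target is the largest first coordinate of a node attribute in the current unfolding tree, and $0$ at absent nodes. At that event its value at $v$ is $2j+\sigma_j$. The output at $v$ does not yet depend on $\sigma_j$, because $\dist(v,z)>L$. So the $\sigma_j$ can be chosen in turn to cause an error every time.\qed
\end{proof}

The same graphs show that the assumptions of Thm.~\ref{thm:main} cannot be dropped.

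\begin{proposition}[Necessity of the Assumptions]\label{prop:nec}
Arbitrarily many errors can be forced in each of the following settings.
\begin{enumerate}
\item[(a)] There is no feedback, and either the readout is global and $L\leq N_0-O(\sqrt{N_0})$, or it is local and $L\leq2N-O(\sqrt N)$. The latter holds even with an empty start graph.
\item[(b)] Two events may share a timestamp, the readout is global, and $L\leq N_0-O(\sqrt{N_0})$.
\item[(c)] Components may split, the memory of the target is unrestricted, the readout is local, and $L=N-1+k$ with $0\leq k\leq N_0-14\sqrt{N_0}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $R=2$. In each case we give two arbitrarily long CDGs such that, from a fixed timestamp on, the inputs of the readout at $v$ agree and the targets differ by $3$. On one of the two, the model errs at half or more of these timestamps.

(a) Without feedback, the rounds at each timestamp start from the node attributes. For the global readout, use the CDGs from the proof of Thm.~\ref{thm:lower}(a) with $L\leq D$. For the local readout, let $a=\lfloor\sqrt{N-1}\rfloor$ and $L\leq2D+1$. Add $v$, build $K_a^\sigma$ event by event, join $v$ to $x$, and afterwards change only the attribute of $v$. In both cases Lem.~\ref{lem:chain} applies at every timestamp at which $v$ is attached. The target is $\tau$.

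(b) Use the start graphs from the proof of Thm.~\ref{thm:lower}(a) with $L\leq D$, so that all states agree at $t_0$. At $t_1$, delete $w_0w_2$ and $w_3w_8$ if $\sigma=0$, and $w_2w_3$ and $w_0w_8$ if $\sigma=1$. Later events change the attribute of the isolated node. The current graphs coincide from $t_1$ on, and so do the states. The target is the value of $\tau$ at $t_0$.

(c) Use the construction of Thm.~\ref{thm:lower}(b) with $J=1$. Delete the edge at $v$ directly after the contact, and afterwards change only the attribute of $v$. The state of $v$ never depends on $\sigma$. The target is $0$ before the contact, and from then on it is the value of $\tau$ at the contact.\qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}
The $2N-1$ layers of \cite{events} perform two tasks: refining the coloring and carrying the result to the queried node. With state feedback, the first task costs at most $N_0-1$ splitting rounds over the entire stream. A global readout makes the second task free, and one layer per event then suffices at all but $N_0-1$ timestamps. With a local readout on non-splitting streams, $N-1$ is exactly the least depth for which the number of failures is bounded independently of $T$. From there on, the worst-case number of failures is determined up to an additive $10$. By Prop.~\ref{prop:nec}(b), the global result is specific to event streams and does not extend to arbitrary sequences of snapshots.

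The gain requires either a start graph smaller than the full node set, a global readout, or a few exceptional timestamps. For $N_0=N$, a local readout and no exceptions, Thm.~\ref{thm:main}(b) returns the known depth $2N-1$. As in \cite{events}, all nodes are updated at each event, and we bound neither the size of the component networks nor the precision of the states. It remains open how the trade-off changes when only nodes near an event may be updated, and whether the lower-order gaps in Thm.~\ref{thm:lower} can be closed.

\end{document}
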